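\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\RJS}{\textnormal{RJS}}
\newcommand{\RepU}{\textnormal{Rep}_{\textnormal{T=?}}}
\newcommand{\RepL}{\textnormal{Rep}_{\textnormal{T=?}}^{\textnormal{last}}}
\newcommand{\RepW}{\textnormal{Rep}_{\omega}}
\newcommand{\pp}{\mathbf{p}}

\title{A One-Step Proof That Recursive Joint Simulation\\ Is Strategically Equivalent to Repeated Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who are about to play a game might first watch a simulation of themselves, which may contain further simulations.
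Kovarik, Oesterheld and Conitzer showed that if the game is finite and each simulation is run independently with probability $p<1$, then every strategy profile earns the same expected utilities as in the (normalised) repeated game with continuation probability $p$, or with discount factor $p$.
We give a simpler proof of this theorem, for any number of players and all behavioural strategies.
In each of the three games, the empty history carries weight $1-p$, and appending a joint action multiplies the weight by $p$ times the probability of that action.
Checking this takes one step of each game's rules, and the theorem follows.
The proof uses no auxiliary game, does not unroll the recursion, and never conditions on when the repeated game ends.
\end{abstract}

\section{Introduction}\label{sec:intro}

An AI agent can be simulated, and it may be unable to tell the simulation from reality.
\citet{KOC} turn this into a mechanism for cooperation, which they call \emph{recursive joint simulation}.
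With probability $p$, the players watch a simulation of their whole situation before they act, and the simulated players may in turn watch one.
Only the real actions are paid.
The main theorem of that paper says that this one-shot interaction is strategically equivalent to two repeated games: the one that continues with probability $p$ after each round, and the infinite one with discount factor $p$.

The original proof treats reality as the \emph{last} round of a repeated game.
The refusal to simulate, which has probability $1-p$, then corresponds to that game coming to an end.
This leads to a fourth game, in which only the last round is paid, and a second argument is needed to return to a game in which every round is paid.

In this paper, we match the refusal with a different factor $1-p$: the constant by which repeated-game utilities are \emph{normalised}.
To see the idea, fix strategies in the Prisoner's Dilemma, and suppose that players who have seen nothing both cooperate with probability $q$.
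How much weight does the decision taken after seeing just $(C,C)$ carry?
Under joint simulation, the real players face this decision if a simulation is run, the simulated players are refused one of their own, and they cooperate.
This has probability $p\cdot(1-p)\cdot q$.
In the repeated game, the decision comes up with probability $q\cdot p$, and its payoff is multiplied by $1-p$.
The weights agree, and we did not have to ask whether the repeated game goes on afterwards.
Since a simulation is a copy of the entire game, the same comparison carries us from any history to the next.
That induction step is the substance of our proof.

\subsection*{Outline}

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:background} fixes notation.
Section~\ref{sec:main} contains the theorem and its complete proof.
Section~\ref{sec:inside} uses the same recursion to find the beliefs of an agent inside the game.
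Section~\ref{sec:objections} examines our claim of simplicity, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:variable} treats simulation probabilities that depend on the depth.

\section{Related work}\label{sec:related}

The model and all the results that we prove are due to \citet{KOC}, and our contribution is the argument.
Theirs is the only earlier proof of the theorem that we know of.
Writing $\RepL$ for the game in which only the last round is paid, it has the form
\[
  \RJS \;\overset{\text{Lemma 3}}{\longleftrightarrow}\; \RepL
       \;\overset{\text{Lemma 2}}{\longleftrightarrow}\; \RepU
       \;\overset{\text{classical}}{\longleftrightarrow}\; \RepW .
\]
Their Lemma~3 pairs up terminal histories and computes their probabilities in both games.
Their Lemma~2 conditions on the number of rounds, exchanges the sums over that number and over the paid round, sums out the later actions, and evaluates a geometric tail.
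The last link is quoted as known \citep[cf.][Sect.~5.3]{Puterman}.
They also give short proof sketches, and we borrow from their sketch of Lemma~2 the idea of asking what weight a reward receives.
We compare our proof with these sketches in Section~\ref{sec:objections}.

The link between simulation and repetition goes back to work on program equilibrium.
\citet{Oesterheld} relates programs that simulate their opponent with probability $1-\epsilon$ to repeated-game strategies that react to the opponent's latest move.
\citet[Theorem~6]{Cooper} obtain a correspondence for many players and full histories, when the programs share a source of randomness.
In both papers the programs run the simulations themselves, so the setting differs from ours.

Our tool comes from Markov decision processes.
Equation~\eqref{eq:flow} below is the \emph{Bellman flow equation} for the discounted occupancy measure, with histories as states (\citealp[Sect.~6.9]{Puterman}; \citealp{Syed}; \citealp[Sect.~2.1]{Fan}).
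It is standard that this measure determines expected payoffs \citep[e.g.,][Lemma~1]{Laroche} and that it can be sampled by stopping at a geometric time \citep[e.g.,][]{Calo}.
What we observe is that the rule defining recursive joint simulation is already this equation.
None of the results cited in this section is used in our proofs.

\section{Background}\label{sec:background}

\subsection{Normal-Form Games}

A finite \textbf{normal-form game} $\G=(\A,u)$ has a finite, nonempty set $\A=\A_1\times\dots\times\A_N$ of joint actions and a utility function $u:\A\to\mathbb{R}^N$.
A \textbf{history} is a finite sequence of joint actions.
We write $\Hist$ for the set of histories, $\emptyset$ for the empty history, $|h|$ for the length of $h$, and $ha$ for $h$ followed by $a$.

In every game below, the players are shown a history and then act simultaneously.
A (behavioural) \textbf{strategy} of player $i$ is therefore a map $\pi_i$ from $\Hist$ to probability distributions on $\A_i$.
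Under a profile $\pi$, players who see $h$ use fresh randomness to choose $a$ with probability $\pi(a\mid h):=\prod_i\pi_i(a_i\mid h)$.
Games with these strategy sets are \textbf{strategically equivalent} when each profile has the same vector of expected utilities in all of them.

\subsection{Repeated Games}

Let $p\in[0,1)$.
In round $t=0,1,\dots$ of a repeated game, the players see $(a^0,\dots,a^{t-1})$ and choose $a^t$.
\begin{itemize}
\item In $\RepU(\G,p)$, round $0$ is always played, and after each round an independent coin grants another with probability $p$. Each round $t$ that is played pays $(1-p)\,u(a^t)$.
\item In $\RepW(\G,p)$, all rounds are played, and round $t$ pays $(1-p)\,p^t\,u(a^t)$.
\end{itemize}
In both games, utility is the sum of the payments.

\section{Recursive Joint Simulation and the Proof of Equivalence}\label{sec:main}

A \textbf{run} of the \textbf{recursive joint-simulation game} $\RJS(\G,p)$ consists of two steps \citep[Fig.~2]{KOC}.
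\begin{itemize}
\item[(i)] With probability $1-p$, simulation is refused and $h=\emptyset$. With probability $p$, a fresh run of $\RJS(\G,p)$ is simulated and $h$ is the history that it returns.
\item[(ii)] The players see $h$ and choose a joint action $a$. The run returns $ha$.
\end{itemize}
The players of the outermost run are the \textbf{real} players, and the only payment is $u(a)$ for their action~$a$.
Real and simulated players use the same strategies, since they cannot tell which they are.
The probability that no refusal ever occurs is $\lim_n p^n=0$, so the game ends almost surely.

\begin{theorem}[Strategic equivalence; Theorem~1 of \citealp{KOC}]\label{thm:main}
Let $\G$ be a finite normal-form game and let $p\in[0,1)$.
Then the three games $\RJS(\G,p)$, $\RepU(\G,p)$ and $\RepW(\G,p)$ are strategically equivalent.
\end{theorem}

\begin{proof}
Fix a profile $\pi$.
In each game, let the \emph{weight} of a history $h$ be the probability that a paid decision is taken on seeing $h$, times the coefficient of its payment:
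\[
  w(h):=
  \begin{cases}
    \Pr[\text{the real players see } h] & \text{in } \RJS(\G,p),\\
    (1-p)\,\Pr[\text{the players see $h$ in some round}] & \text{in } \RepU(\G,p),\\
    (1-p)\,p^{|h|}\,\Pr[\text{the players see $h$ in some round}] & \text{in } \RepW(\G,p).
  \end{cases}
\]
We claim that in all three games,
\begin{equation}\label{eq:flow}
  w(\emptyset)=1-p
  \qquad\text{and}\qquad
  w(ha)=p\,w(h)\,\pi(a\mid h).
\end{equation}
In $\RJS$, the real players see $\emptyset$ exactly when they are refused a simulation.
They see $ha$ exactly when a simulation is run, its players see $h$, and those players choose $a$.
The simulation is a fresh run of the same game, so these three steps contribute the factors $p$, $w(h)$ and $\pi(a\mid h)$.

In the repeated games, the players always see $\emptyset$.
They see $ha$ exactly when they see $h$, choose $a$, and play another round.
The factor $p$ comes from the coin in $\RepU$ and from the coefficient in $\RepW$.
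This proves \eqref{eq:flow}.

By induction on $|h|$, the three weight functions coincide.
Adding up the expected payments history by history, each game therefore has the same expected utility,
\[
  \sum_{h\in\Hist} w(h)\sum_{a\in\A}\pi(a\mid h)\,u(a).
\]
Taking expectations term by term is valid because $u$ is bounded and, by \eqref{eq:flow}, the histories of length $t$ have total weight $(1-p)p^t$, which is summable.
\end{proof}

\begin{corollary}[Transfer of equilibria]
Under the assumptions of Theorem~\ref{thm:main}, the three games have the same Nash equilibria, with the same expected utilities.
In particular, any folk theorem for the Nash equilibria of $\RepW(\G,p)$ holds for $\RJS(\G,p)$.
\end{corollary}

\begin{proof}
Apply the theorem to a profile and to each unilateral deviation from it.
\end{proof}

\section{The Inside Perspective}\label{sec:inside}

An agent who is shown $h$ may wonder how far below reality it is.
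\citet[Sect.~5]{KOC} answer this for what they call regular methods of self-locating belief.
In this game, such methods simply condition on $h$ being seen at some level.
The answer can also be read off \eqref{eq:flow}.
We assign depth $0$ to the real players, depth $1$ to the players they watch, and so on.

\begin{proposition}[Beliefs about depth]
Fix a profile in $\RJS(\G,p)$ and a history $h$ with $w(h)>0$.
Given that $h$ is seen at some depth, the probability that this depth is $n$ equals $(1-p)p^n$.
\end{proposition}

\begin{proof}
Whenever the game ends, $h$ is seen at depth $n$ exactly when the real players see $h$ followed by $n$ further joint actions.
These events are disjoint for different $n$.
Applying \eqref{eq:flow} $n$ times and summing over the further actions shows that the $n$-th has probability $p^n w(h)$.
Now divide by their total probability, $w(h)/(1-p)$.
\end{proof}

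This is also the probability that exactly $n$ more rounds follow the current one in $\RepU(\G,p)$.

\section{Two Objections to the Claim of Simplicity}\label{sec:objections}

\subsection{Has the work been moved into the definitions?}

Our definition of $\RJS$ is the recursive pseudocode of \citet{KOC}, written for $N$ players.
It does not present the game as a sequence of rounds.
The strategies and the normalisations are also theirs.
Beyond these definitions, the proof uses the product rule for probabilities, induction, and linearity of expectation for an absolutely convergent series.
It even establishes the equivalence of $\RepU$ and $\RepW$, which the original proof takes as known.

\subsection{Were the original proof sketches already as simple?}

The theorem is elementary, and the fair benchmark is the shortest argument that can be assembled from the original sketches and from the authors' remark that all coins can be tossed in advance.
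That argument takes an infinite play $a^0,a^1,\dots$ and an independent geometric variable $K$, and has three steps.
\begin{itemize}
\item[(a)] Unroll the recursion and renumber its levels from the bottom, to show that the utility in $\RJS$ is distributed as $u(a^K)$.
\item[(b)] Separate the coins of $\RepU$ from its actions, to show that its utility is distributed as $(1-p)\sum_{t\le K}u(a^t)$.
\item[(c)] Convert payment in the last round into payment in every round, using the independence of $K$ and the identity $\Pr[K=t]=(1-p)\Pr[K\ge t]$.
\end{itemize}
Both that argument and ours finish by summing a series term by term, and solving \eqref{eq:flow} naturally gives back the products that appear in the original proof.
The saving comes before that point.
In place of (a) and (b), which describe entire plays, we apply one rule of each game once.
Step (c) has no counterpart in our proof, because the last round of the repeated game is never singled out.

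\section{Conclusion}\label{sec:conclusion}

We have shown that recursive joint simulation, random termination and discounting assign the same weights to histories, because they obey the same one-step recursion.
Extending a history costs a factor $p$ in each of them.
That factor is a coin tossed before the history is generated, a coin tossed afterwards, or a discount, and expected utility does not distinguish between the three.
It would be interesting to know whether a similar recursion shortens the corresponding arguments for program games, where the players control the simulations.

\appendix

\section{Variable Simulation Probability}\label{app:variable}

The same induction proves the extension in Appendix~B of \citet{KOC}.
It is not needed for Theorem~\ref{thm:main}.

Let $\pp=(p_0,p_1,\dots)$ be a sequence in $[0,1]$, and let $\pp'=(p_1,p_2,\dots)$.
A run of $\RJS(\G,\pp)$ simulates with probability $p_0$, and what it simulates is a run of $\RJS(\G,\pp')$.
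Put $c_t(\pp):=p_0\cdots p_{t-1}(1-p_t)$.
In $\RepW(\G,(c_t(\pp))_t)$, all rounds are played and round $t$ pays $c_t(\pp)\,u(a^t)$.
In $\RepL(\G,\pp)$, an independent coin grants another round after round $t$ with probability $p_t$, and the only payment is $u(a)$ for the final joint action $a$.

\begin{proposition}[Equivalence under variable simulation probability]
Let $\G$ be a finite normal-form game and assume $\prod_{t\ge0}p_t=0$.
Then $\RJS(\G,\pp)$ is strategically equivalent to $\RepW(\G,(c_t(\pp))_t)$.
Moreover, each profile induces the same distribution of utility vectors in $\RJS(\G,\pp)$ as in $\RepL(\G,\pp)$.
\end{proposition}

\begin{proof}
Fix $\pi$, and let $\rho(h)$ be the probability that infinitely repeated play begins with $h$.
For an arbitrary sequence $\pp$, let $w_{\pp}(h)$ be the probability that the real players of $\RJS(\G,\pp)$ see $h$.
The argument for \eqref{eq:flow} gives
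\[
  w_{\pp}(\emptyset)=1-p_0,
  \qquad
  w_{\pp}(ha)=p_0\,w_{\pp'}(h)\,\pi(a\mid h).
\]
The numbers $c_{|h|}(\pp)\rho(h)$ satisfy the same equations, since $c_{t+1}(\pp)=p_0\,c_t(\pp')$ and $\rho(ha)=\rho(h)\pi(a\mid h)$.
Induction on $|h|$, for all sequences at once, yields $w_{\pp}(h)=c_{|h|}(\pp)\rho(h)$.

Now assume $\prod_t p_t=0$.
Then $\sum_{t\le n}c_t(\pp)=1-p_0\cdots p_n\to1$, so the weights sum to $1$ and $\RJS(\G,\pp)$ ends almost surely.
Since $c_{|h|}(\pp)\rho(h)$ is the weight of $h$ in the infinitely repeated game, the first claim follows by summing as in Theorem~\ref{thm:main}.
Finally, the complete play of $\RepL(\G,\pp)$ is $ha$ with probability $c_{|h|}(\pp)\rho(h)\pi(a\mid h)$.
This is the probability that $\RJS(\G,\pp)$ returns $ha$, and both games then pay $u(a)$.
\end{proof}

\end{document}
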